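# Equilibria of Random Symmetric Cone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generic zero-sum matrix game, the two players mix the same number of pure strategies. We ask what replaces this rule in symmetric cone games (SCGs), where the number of pure strategies mixed is the rank of a strategy. For Gaussian payoffs and any two symmetric cones, we compute the exact joint law of the value and the optimal strategies. It matches a randomized *latent dimension* of the two strategies, and it allows their ranks to differ. We deduce a joint central limit theorem for the value and the ranks, for every pairing of simplices, balls and spectraplexes with proportional dimensions. In a random quantum game on $r\times r$ density matrices, the two ranks fluctuate around $r/2$ on the scale $\sqrt{\ln r}$ and are asymptotically independent. Previous limit theorems concerned matrix games, where the support sizes are equal and fluctuate on the scale $\sqrt r$.

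## 1 Introduction

Matrix games, quantum zero-sum games and the minimization of a largest eigenvalue are posed over different strategy sets. Barakat et al. (2026) treat them together as symmetric cone games, in which each player chooses a trace-one element of a symmetric cone. They show that one optimistic multiplicative weights algorithm solves all of them.

This tells us how to compute an equilibrium, but not what a typical equilibrium looks like. For matrix games that question goes back at least to Cover (1966). Cosson and Massoulié (2026) recently found the order of the value of a Gaussian matrix game, and Zhou (2026) proved central limit theorems for the value and the support size of square games. Much of the theory rests on the fact that an equilibrium solves a square subgame. Once a strategy set is curved, there is no finite list of subgames, and the two ranks need not agree.

In this work, we study

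$$v=\min_{x_1\in\Delta_{\mathcal K_1}}\ \max_{x_2\in\Delta_{\mathcal K_2}}\ \langle x_2,Gx_1\rangle, \tag{1}$$

where $\Delta_{\mathcal K_i}$ is the trace-one slice of a symmetric cone and $G$ is a standard Gaussian linear map. Our contributions are the following.

- **An exact law.** For all symmetric cones and all sizes, the equilibrium is obtained from two independent Gaussian elements by matching their latent dimensions and applying an explicit weight (Theorem 2).
- **A joint limit theorem.** For simplices, balls and spectraplexes, the value and the ranks are jointly asymptotically Gaussian at every noncritical ratio of dimensions (Theorem 7).
- **Independent ranks.** The rank of a spectraplex player has logarithmic limiting variance. It is asymptotically independent of the value and of the opponent's rank.
- **Applications.** We compute the constants for games of equal dimension. We also locate a transition beyond which the smaller player's strategy has full rank.

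The appendix contains the proofs and further related work.

## 2 Preliminaries: Jordan Algebras, Positive Parts, and Latent Dimension

**Euclidean Jordan algebras.** We follow Faraut and Korányi (1994). Let $\mathcal J$ be a Euclidean Jordan algebra (EJA) with unit $e$, rank $r$, dimension $n$ and inner product $\operatorname{tr}(x\circ y)$. Its cone of squares $\mathcal K$ is self-dual, and $\Delta_{\mathcal K}=\{x\in\mathcal K:\operatorname{tr}x=1\}$. Each $z\in\mathcal J$ has a spectral decomposition $z=\sum_j\lambda_jc_j$. The Jordan frame $(c_j)$ splits $\mathcal J$ orthogonally into Peirce spaces $\mathcal J_{jj}=\mathbb Rc_j$ and $\mathcal J_{jk}$, $j<k$. In a simple algebra, the latter have a common dimension $\beta$. For $\mathbb R^n$ we set $\beta=0$.

**Positive parts.** The projection of $z$ onto $\mathcal K$ is $z^+=\sum_j(\lambda_j)_+c_j$. The formula $z=z^+-z^-$ is the unique way to write $z$ as a difference of orthogonal elements of $\mathcal K$. At an invertible $z$, the map $z\mapsto z^+$ is differentiable. Its derivative $D$ acts on $\mathcal J_{jk}$ as multiplication by

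$$p_{jk}=\frac{(\lambda_j)_++(\lambda_k)_+}{|\lambda_j|+|\lambda_k|}\in[0,1]$$

(Sun and Sun, 2008). When $z^+\ne0$, we write

$$\rho=\|z^+\|,\quad \ell=\operatorname{tr}z^+,\quad u=z^+/\rho,\quad a=\rho/\ell,\quad R=\operatorname{rank}z^+,\quad A=Ra^2-1 .$$

Thus $au\in\Delta_{\mathcal K}$ is a strategy of norm $a$, and $A\ge0$ by Cauchy–Schwarz. A subscript $i$ will indicate the player.

**Definition 1** (Latent dimension). Given $z$, toss $n$ independent coins whose biases are the eigenvalues of $D$, counted with multiplicity. The *latent dimension* $V$ is the number of heads. We write $\pi(k\mid z)=\mathbb P(V=k\mid z)$.

On the simplex every bias is $0$ or $1$, and $V$ is the support size $R$.

## 3 Random Symmetric Cone Games

Let $G:\mathcal J_1\to\mathcal J_2$ have independent $N(0,1)$ entries in orthonormal bases. By self-duality, $(x_1,x_2)$ is a saddle point of (1) with value $v$ exactly when the slacks

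$$s_1=G^*x_2-ve_1,\qquad s_2=ve_2-Gx_1$$

satisfy $s_i\in\mathcal K_i$ and $\langle s_i,x_i\rangle=0$. We denote the rank of $x_i$ by $R_i$.

Our exact results hold for all EJAs. Our asymptotic results concern the families in Table 1. There, $\nu$ is the limiting spectral law of $g\sqrt{r/n}$ for a standard Gaussian $g\in\mathcal J$, and $b$ is the right endpoint of its support.

*Table 1: Three families of strategy sets.*

| Strategy set | Algebra | Size | $\nu$ | $b$ |
|---|---|---|---|---|
| Simplex | $\mathbb R^n$ | $r=n$ | $N(0,1)$ | $\infty$ |
| Ball | spin algebra | $r=2$ | uniform on $\{\pm1\}$ | $1$ |
| Spectraplex | Hermitian matrices, $\beta\in\{1,2,4\}$ | $n=r+\beta\binom r2$ | semicircle on $[-2,2]$ | $2$ |

**Example 1** (Quantum games). For two complex spectraplexes, the payoff is $\operatorname{Tr}(M(x_1\otimes x_2))$, where the observable $M$ is drawn from the Gaussian unitary ensemble.

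**Example 2** (Simplex–spectraplex games). Here (1) minimizes the largest eigenvalue of a convex combination of independent Gaussian matrices.

## 4 The Exact Law of the Equilibrium

Let $z_1,z_2$ be standard Gaussian elements of $\mathcal J_1,\mathcal J_2$, with $(z_1,V_1)$ independent of $(z_2,V_2)$. For $\xi\in\mathbb R$, on the event $\{V_1=V_2=k\}$ with $k\ge1$, set

$$w(\xi)=2\,\mathbb E[\chi_k]\Big(1+\frac{\xi^2A_1A_2}{k-1}\Big)\exp\Big(\xi\big(a_2\operatorname{tr}z_2^--a_1\operatorname{tr}z_1^-\big)-\frac{\xi^2}{2}\big(r_1a_1^2+r_2a_2^2-1\big)\Big).$$

Set $w=0$ elsewhere. Here $\chi_k$ is a chi variable with $k$ degrees of freedom. For $k=1$ we have $A_i=0$, and the fraction is read as $0$.

**Theorem 2** (Exact law). *For any two symmetric cones, the saddle point of (1) is almost surely unique. For every Borel function $h\ge0$,*

$$\mathbb E\,h(v,x_1,x_2,s_1,s_2)=\int_{\mathbb R}\mathbb E\big[w(\xi)\,h(\xi a_1a_2,\ a_1u_1,\ a_2u_2,\ a_2z_1^-,\ a_1z_2^-)\big]\,d\xi. \tag{2}$$

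The proof, in Appendix B, changes variables from the game to its equilibrium. Because the game is zero-sum, the Jacobian is a positive combination of squared minors. Its expectation can therefore be computed exactly, and the coins of Definition 1 select the minor.

**Corollary 3** (Possible ranks). *Suppose each $\mathcal J_i$ is simple or equals $\mathbb R^{n_i}$, and put $n_i(j)=j+\beta_i\binom j2$. For $1\le j_i\le r_i$, the event $(R_1,R_2)=(j_1,j_2)$ has positive probability if and only if*

$$n_1(j_1)+n_2(r_2-j_2)\le n_2\qquad\text{and}\qquad n_2(j_2)+n_1(r_1-j_1)\le n_1 .$$

Indeed, given rank $j$, the latent dimension takes exactly the values from $n_i(j)$ to $n_i-n_i(r_i-j)$, and the two ranges must meet. For two simplices this is the equal-support rule.

**Remark 4.** As a check, take a $2\times2$ matrix game and $k=2$. Writing $x_i=\frac12(1+p_i,1-p_i)$ and integrating out $\xi$ gives

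$$\mathbb P(R_1=2)=\frac1{2\pi}\iint_{[-1,1]^2}(1+p_1^2+p_2^2)^{-3/2}\,dp_1\,dp_2=\frac13 .$$

This is the classical probability that there is no pure saddle point.

## 5 Fluctuations of the Value and the Ranks

### 5.1 Centering

**Assumption 5.** Each $\mathcal J_i$ runs through one family of Table 1, with $\beta$ fixed for a spectraplex. Moreover $n_1\to\infty$ and $n_2/n_1\to\gamma\in(0,\infty)$.

For $\lambda\sim\nu$ and $t>-b$, define

$$m_0(t)=\mathbb P(\lambda>-t),\quad m_j(t)=\mathbb E(\lambda+t)_+^j,\quad K=m_2-tm_1,\quad H=m_2/K .$$

At finite size we use shifted Gaussians $z=g+\theta e$ with $\theta=\tau\sqrt{n/r}$. We write $\bar\rho=(\mathbb E\rho^2)^{1/2}$, $\bar\ell=\mathbb E\ell$ and $\bar a=\bar\rho/\bar\ell$.

**Proposition 6.** *Under Assumption 5, the system*

$$K_1(t_1)=\gamma K_2(t_2),\qquad H_1(t_1)H_2(t_2)=1$$

*has exactly one solution. The number $t_1$ increases strictly with $\gamma$, and $t_2\le0\le t_1$ when $\gamma\ge1$. For large $n_1$ there are shifts $\tau_i\to t_i$ such that*

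$$\bar\rho_i^{\,2}-\theta_i\bar\ell_i=\bar\rho_1\bar\rho_2,\qquad i=1,2. \tag{3}$$

*If $n_1=n_2$, one may take $\tau_1=\tau_2=0$.*

### 5.2 The Joint Limit Theorem

Fix such shifts. Call a player *rank-deficient* if its strategy set is a spectraplex and $t_i<2$. Normalize the ranks by

$$S_i=\frac{R_i-r_i\,\nu_i((-\tau_i,\infty))}{\varsigma_i},\qquad
\varsigma_i^2=\begin{cases} r_i&\text{for a simplex},\\ \ln r_i/(\beta_i\pi^2)&\text{for a rank-deficient player},\\ 1&\text{otherwise.}\end{cases}$$

For a function $f$, define $\hat f_k$ by $f(2\cos\varphi)=\sum_{k\ge0}\hat f_k\cos k\varphi$. For each player, with $t=t_i$, put

$$q=\begin{cases}(m_4-m_2^2)/(4m_2)&\text{for a simplex},\\[2pt] 3/4\ \text{ if } t<1,\quad (1+2t^2)/(2+2t^2)\ \text{ if } t>1&\text{for a ball},\\[2pt] \sum_kk\hat f_k^{\,2}/(16m_2),\quad f(y)=(y+t)_+^2&\text{for a spectraplex}.\end{cases}$$

**Theorem 7.** *Let Assumption 5 hold, with $t_i\ne b_i$ for $i=1,2$. Then*

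$$\Big(\frac{v}{\bar a_1\bar a_2}-(\bar\rho_1-\bar\rho_2),\ S_1,\ S_2\Big)$$

*converges in law to a centered Gaussian vector. Moreover:*

*(a) The first coordinate of the limit has variance $q_1+q_2-1>0$.*

*(b) If player $i$ is rank-deficient, the limit of $S_i$ is standard normal and independent of the other two coordinates.*

*(c) If $t_i>b_i$, then $\mathbb P(R_i=r_i)\to1$. For a ball with $t_i<1$, $\mathbb P(R_i=1)\to1$.*

*(d) For a spectraplex, the empirical spectral law of $r_ix_i$ converges weakly in probability to the law of $(\lambda+t_i)_+/m_1(t_i)$.*

The proof is in Appendix C. In the limit, the weight in (2) and the constraint $V_1=V_2$ involve only a few macroscopic statistics. On a simplex the rank is one of them. On a spectraplex, the fluctuations of the rank come from much finer spectral scales, and the constraint does not affect them.

## 6 Applications: Equal Dimensions and Complete Mixing

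### 6.1 Games of Equal Dimension (e.g. Quantum Games)

*Table 2: Constants at $t=0$, where $\alpha=\sqrt{m_2}/m_1$.*

| | Simplex | Ball | Spectraplex |
|---|---|---|---|
| $\alpha^2$ | $\pi$ | $2$ | $9\pi^2/32$ |
| $q$ | $5/8$ | $3/4$ | $1/4+4/\pi^2$ |

**Corollary 8.** *Under Assumption 5 with $n_1=n_2=n$,*

$$\sqrt{r_1r_2}\;v\Rightarrow N\big(0,\ \alpha_1^2\alpha_2^2(q_1+q_2-1)\big).$$

*A simplex player has $(R_i-n/2)/\sqrt n\Rightarrow N(0,(q_1+q_2-1)/2)$. For a quantum game on $r\times r$ density matrices,*

$$\Big(rv,\ \frac{R_1-r/2}{\sqrt{\ln r}},\ \frac{R_2-r/2}{\sqrt{\ln r}}\Big)\Rightarrow N\Big(0,\ \operatorname{diag}\Big(\frac{81\pi^2(16-\pi^2)}{2048},\ \frac1{2\pi^2},\ \frac1{2\pi^2}\Big)\Big).$$

In particular, $\mathbb P(R_1=R_2)\to0$ for quantum games.

**Prior work.** For two simplices, Corollary 8 gives the scale $\pi/(2n)$ for the value and the variance $n/8$ for the support size. These are the constants of Zhou (2026), whose theorem also covers non-Gaussian symmetric entries. Ours requires Gaussian entries, but covers curved strategy sets and unequal dimensions.

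### 6.2 Completely Mixed Strategies

**Corollary 9.** *Under Assumption 5 with $\gamma\ge1$, let player 1 have a ball or a spectraplex, and set*

$$\gamma_*=1\big/K_2\big(H_2^{-1}(1/(1+b_1^2))\big).$$

*The probability that $x_1$ has full rank tends to $0$ if $\gamma<\gamma_*$, and to $1$ if $\gamma>\gamma_*$.*

For two balls, $\gamma_*=4$. For two spectraplexes, numerical evaluation gives $\gamma_*\approx24.5$. Over the same field, this is a ratio $r_2/r_1\approx4.95$. A simplex player has no such transition at finite $\gamma$.

## 7 Conclusion

We found the exact law of the equilibrium of a Gaussian SCG. The equal-support rule extends to all symmetric cones as an equality of latent dimensions, while the ranks of quantum players become independent. We have not treated the critical case $t_i=b_i$, limits for general product cones, or non-Gaussian payoffs.

## A Related Work

**Random games.** Besides the works cited above, Berg and Engel (1998) predicted leading-order behavior for rectangular matrix games by the replica method. McLennan (2005) counted equilibria of normal-form games by integrating over pairs of games and equilibria. Our change of variables is of the same Kac–Rice type.

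**Random conic programs.** Amelunxen and Bürgisser (2015) gave integral formulas for the rank of the solution of a Gaussian semidefinite program. Their constraint subspace is uniformly distributed, which the graph of $G$ is not. The inequalities in Corollary 3 are analogues of the generic rank bounds of Alizadeh et al. (1997).

**Intrinsic volumes.** For a standard Gaussian $z$, the law of $V$ is given by the conic intrinsic volumes of $\mathcal K$. Lemma 10 is a local form of the conic Steiner formula; see McCoy and Tropp (2014). Recovering the fluctuations of $V$ from those of $\|z^+\|$ is an idea used by Goldstein et al. (2017).

**Random matrices.** The integration by parts in Lemma 12 is the loop equation of Johansson (1998). The separation of eigenvalue counts from smooth statistics is familiar in that field; compare Bourgade et al. (2022). We prove the form we need.

## B Proofs for Section 4

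Put $I_k(\zeta)=\int_0^\infty\rho^{k-1}e^{-\rho^2/2+\zeta\rho}\,d\rho$.

**Lemma 10.** *For each $k\ge1$ there is a measure $\Theta_k$ on pairs $(u,z^-)$ such that*

$$\pi(k\mid z)\,dz=\rho^{k-1}d\rho\;\Theta_k(du,dz^-).$$

*Let $z=g+\theta e$ and $\zeta=\theta/a$. On $\{V=k\}$, the law of $(u,z^-)$ is*

$$(2\pi)^{-n/2}e^{-\|\theta e+z^-\|^2/2}I_k(\zeta)\,\Theta_k. \tag{4}$$

*Given $(V=k,u,z^-)$, the density of $\rho$ is $\rho^{k-1}e^{-\rho^2/2+\zeta\rho}/I_k(\zeta)$.*

*Proof.* For $c>0$, the bijection $z\mapsto cz^+-z^-$ has Jacobian $\prod(cp+1-p)$, where $p$ runs over the eigenvalues of $D$. It replaces each $p$ by $cp/(cp+1-p)$. Hence it multiplies $\pi(k\mid z)\,dz$ by $c^k$, which gives the factorization. The other claims follow from $\|z-\theta e\|^2=\rho^2-2\zeta\rho+\|\theta e+z^-\|^2$. ∎

We prove Theorem 2 in a form that allows shifts.

**Proposition 11.** *Let $z_i=g_i+\theta_ie_i$, with arbitrary $\theta_i$. Put $\xi_1=\xi$, $\xi_2=-\xi$ and $\delta_i=\xi_i-\zeta_i$. Then (2) holds when the weight on $\{V_1=V_2=k\}$ is*

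$$w=B_k(\xi)\Big(1+\frac{\xi^2A_1A_2}{k-1}\Big)\Lambda_1\Lambda_2, \tag{5}$$

*where*

$$B_k(\xi)=\frac{\sqrt{2\pi}\,(k-1)!\,e^{\xi^2/2}}{I_k(\xi)I_k(-\xi)},\qquad
\Lambda_i=e^{\delta_i(a_i\operatorname{tr}g_i-\rho_i)-\delta_i^2r_ia_i^2/2}\,\frac{I_k(\xi_i)}{I_k(\zeta_i)} .$$

Theorem 2 is the case $\theta_i=0$. There $a_i\operatorname{tr}g_i-\rho_i=-a_i\operatorname{tr}z_i^-$, and $B_k(0)=2\mathbb E\chi_k$ by Lemma 16.

*Proof.* **(i) Uniqueness.** Replacing $G$ by $G+e_2f^\top$ adds $\langle f,x_1\rangle$ to the payoff. The value is concave in $f\in\mathcal J_1$, and every optimal $x_1$ is a supergradient. So $x_1$ is unique for almost every $f$, and by Fubini for almost every $G$. The same holds for $x_2$.

**(ii) The equilibrium equations.** For $\vartheta=(z_1,z_2,\xi)$ with $z_i^+\ne0$, set

$$E_0=\langle u_2,Gu_1\rangle-\xi,\quad E_1=G^*u_2-\xi a_1e_1-z_1^-,\quad E_2=-Gu_1+\xi a_2e_2-z_2^- .$$

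Note that $\langle E_1,u_1\rangle=-\langle E_2,u_2\rangle=E_0$. Let $\Pi_i$ be the orthogonal projection onto $u_i^\perp$. With auxiliary real numbers $y_1,y_2$, define

$$F=\big(\Pi_1E_1+(y_1-\rho_1)u_1,\ \ \Pi_2E_2+(y_2-\rho_2)u_2,\ \ E_0\big).$$

Then $F=0$ means $E_1=E_2=0$ and $\rho_i=y_i$. For fixed $y_i>0$, the zeros $\vartheta$ correspond bijectively to saddle points, through the arguments of $h$ in (2).

The map $F$ is locally Lipschitz in $\vartheta$ and affine in $(G,y_1,y_2)$. Its linear part has orthonormal rows, and the equation $F=0$ leaves exactly the block $\Pi_2G\Pi_1$ free. Thus Lemma 15 applies.

**(iii) The Jacobian.** Consider a zero with both $z_i$ invertible. The variation $\dot z_i=u_i$ changes only $\rho_i$, and contributes a factor of modulus one. For $\dot z_i\perp u_i$, the identities $D_iu_i=u_i$ and $D_iz_i^-=0$ give

$$\dot\rho_i=0,\quad \dot u_i=D_i\dot z_i/\rho_i,\quad \dot a_i=-a_i^2\operatorname{tr}\dot u_i,\quad \dot z_i^-=(D_i-\mathrm{Id})\dot z_i,\quad\langle z_i^-,\dot u_i\rangle=0 .$$

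Therefore

$$\begin{aligned}
\dot E_0&=\xi a_1\operatorname{tr}\dot u_1+\xi a_2\operatorname{tr}\dot u_2-\dot\xi,\\
\Pi_1\dot E_1&=\Pi_1G^*\dot u_2-(\dot\xi-\xi a_1\operatorname{tr}\dot u_1)\,a_1\Pi_1e_1+(\mathrm{Id}-D_1)\dot z_1,\\
\Pi_2\dot E_2&=-\Pi_2G\dot u_1+(\dot\xi-\xi a_2\operatorname{tr}\dot u_2)\,a_2\Pi_2e_2+(\mathrm{Id}-D_2)\dot z_2 .
\end{aligned}$$

Eliminate $\dot\xi$ using the first row. With $v=\xi a_1a_2$ and $M=\Pi_2(G-ve_2e_1^\top)\Pi_1$, the Jacobian is, up to sign,

$$\det\begin{pmatrix}\mathrm{Id}-D_1&M^*D_2/\rho_2\\-MD_1/\rho_1&\mathrm{Id}-D_2\end{pmatrix}\quad\text{on }u_1^\perp\oplus u_2^\perp .$$

Use orthonormal eigenbases of the $D_i$ on $u_i^\perp$. A column with eigenvalue $p$ is $1-p$ times a unit vector, plus $p$ times a column of $-M/\rho_1$ or $M^*/\rho_2$. Let $\mathcal S_i$ contain each basis index independently with its probability $p$. By multilinearity, the determinant equals

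$$\mathbb E_{\mathcal S_1,\mathcal S_2}\Big[\mathbf 1\{|\mathcal S_1|=|\mathcal S_2|\}\,(\rho_1\rho_2)^{-|\mathcal S_1|}\det(M_{\mathcal S_2,\mathcal S_1})^2\Big]\ \ge0 .$$

The direction $u_i$ has eigenvalue $1$, so $|\mathcal S_i|+1$ has law $\pi(\cdot\mid z_i)$.

**(iv) Averaging over the free block.** Let $\Gamma$ be a $j\times j$ standard Gaussian matrix, with $j\ge1$. Rotating a rank-one perturbation into one entry shows that

$$\mathbb E\det(\Gamma+ff'^\top)^2=j!+(j-1)!\,\|f\|^2\|f'\|^2 .$$

Write $e_i=c_i^++c_i^-$, where $c_i^\pm$ is the support idempotent of $z_i^\pm$. Then $D_ic_i^+=c_i^+$ and $D_ic_i^-=0$. So the part of $\Pi_ie_i$ indexed by $\mathcal S_i$ is almost surely $\Pi_ic_i^+$. Its squared norm is $R_i-a_i^{-2}=A_i/a_i^2$. The mean Jacobian is therefore

$$\sum_{k\ge1}\pi(k\mid z_1)\,\pi(k\mid z_2)\,\frac{(k-1)!}{(\rho_1\rho_2)^{k-1}}\Big(1+\frac{\xi^2A_1A_2}{k-1}\Big).$$

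**(v) The law.** On $\{F=0\}$,

$$\|G\|_F^2=\sum_i\|\xi_ia_ie_i+z_i^-\|^2-\xi^2+\|\Pi_2G\Pi_1\|_F^2 .$$

Apply Lemma 15 with $G$ Gaussian and $(y_1,y_2)$ uniform on $(0,1)^2$, and then apply Lemma 10. The equilibrium variables $(\xi,u_1,z_1^-,u_2,z_2^-)$ have the law

$$\sum_{k\ge1}\sqrt{2\pi}\,(k-1)!\,e^{\xi^2/2}\Big(1+\frac{\xi^2A_1A_2}{k-1}\Big)d\xi\ \prod_{i=1}^2(2\pi)^{-n_i/2}e^{-\|\xi_ia_ie_i+z_i^-\|^2/2}\,\Theta_k^{(i)} .$$

Divide by the product of the laws (4). Since $\xi_ia_i=\theta_i+\delta_ia_i$ and

$$a(\theta r+\operatorname{tr}z^-)=\rho-a\operatorname{tr}g, \tag{6}$$

the quotient is (5). ∎

## C Proofs for Sections 5 and 6

### C.1 Proof of Proposition 6

We have $K(t)=\mathbb E\lambda(\lambda+t)_+$, with derivative $\mathbb E[\lambda;\lambda>-t]$. Thus $K$ increases from $0$ to $1$, strictly on $(-b,b)$, and $K(0)=1/2$.

Next, $H=(1-tm_1/m_2)^{-1}$, and almost everywhere

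$$m_2^2\,(tm_1/m_2)'=m_1K+t(m_0m_2-m_1^2)=m_1m_2+t(m_0m_2-2m_1^2).$$

For $t\ge0$, the first expression is positive by Cauchy–Schwarz. For $t<0$, the second is positive because $m_2$ is log-concave there, which means $m_0m_2\le2m_1^2$. For the simplex and the spectraplex, $m_2$ is a convolution of log-concave functions. For the ball it is $(1+t)^2/2$.

As $t\downarrow-b$, we have $tm_1/m_2\to-\infty$. This follows from $m_2\le(b+t)m_1$ when $b<\infty$, and from log-concavity otherwise. So $H$ increases strictly from $0$ to $\infty$, with $H(0)=1$.

Put $t_1=H_1^{-1}(h)$ and $t_2=H_2^{-1}(1/h)$. One of the $t_i$ is always nonpositive, so $K_1/K_2$ increases strictly with $h$, from $0$ to $\infty$. It equals $1$ at $h=1$. This proves the claims about the limiting system.

The finite-size functions $\bar\rho^2/n$ and $\theta\bar\ell/n$ converge locally uniformly to $m_2$ and $tm_1$. System (3) is the limiting system with these functions substituted and with $n_2/n_1$ in place of $\gamma$.

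Use the coordinates $(\ln(H_1H_2),\ln H_1)$. There are arbitrarily small rectangles around the solution on which $\ln(H_1H_2)$ has strictly opposite signs on one pair of sides, and $\ln(K_1/(\gamma K_2))$ on the other pair. These signs persist at large finite size, so the Poincaré–Miranda theorem gives solutions $\tau_i\to t_i$. Finally, $\bar\rho^2=n/2$ when $\tau=0$. ∎

### C.2 Fluctuations for One Player

We drop the player index and work with $z=g+\theta e$, where $\tau\to t$. Put $\alpha=\sqrt{m_2}/m_1$, evaluated at $t$. We use the same letter for a statistic and its limit.

**Lemma 12.** *The vector*

$$X=(Q,L,T,S)=\Big(\frac{\rho^2-\bar\rho^2}{2\bar\rho},\ \frac{\ell-\bar\ell}{\sqrt r},\ \frac{\operatorname{tr}g}{\sqrt r},\ S\Big)$$

*converges to a centered Gaussian vector, with $\operatorname{Var}Q=q$, $\operatorname{Var}T=1$, $\operatorname{Cov}(Q,T)=1/\alpha$ and $\operatorname{Cov}(L,T)=m_0$. In the rank-deficient case, the limit $S$ is standard normal and independent of $(Q,L,T)$. For a ball, or when $t>b$, it is $0$.*

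*Proof.* For a simplex, use the central limit theorem for independent summands. For a ball, the eigenvalues of $g$ are $(T\pm\chi_{n-1})/\sqrt2$, where $\chi_{n-1}$ is independent of $T$ and $\chi_{n-1}-\sqrt n\Rightarrow N(0,1/2)$. With probability exponentially close to one, $\rho=\ell=\lambda_{\max}(z)$ if $t<1$, and $z^+=z$ if $t>1$. This gives the convergence and the value of $q$.

For a spectraplex, let $\sigma^2=n/r=\beta r/2+O(1)$. The eigenvalues $y_j$ of $g/\sigma$ have density proportional to $\prod_{j<k}|y_j-y_k|^\beta e^{-\sigma^2\sum y_j^2/2}$. Write $X_f=\sum_jf(y_j)-\mathbb E\sum_jf(y_j)$. We use four classical facts for $\beta=1,2,4$.

1. The mean spectral law converges to the semicircle, with all moments. The extreme eigenvalues converge in probability to $\pm2$ (Anderson et al., 2010).
2. For polynomial $f$, $X_f\Rightarrow N(0,\frac1{2\beta}\sum_kk\hat f_k^2)$ (Johansson, 1998).
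3. The expected number of eigenvalues in an interval of length $2/r$ is bounded, uniformly on compact subsets of $(-2,2)$. This follows from the bulk asymptotics of the one-point function (Forrester, 2010).
4. If $\tau\to t\in(-2,2)$, then $S\Rightarrow N(0,1)$. This is the counting form of the central limit theorem for bulk eigenvalues (Gustavsson, 2005; O'Rourke, 2010).

The Gaussian Poincaré inequality also gives

$$\operatorname{Var}X_f\le\sigma^{-2}\,\mathbb E\sum_jf'(y_j)^2. \tag{7}$$

We prove independence when $|t|<2$. Fix a polynomial $f$. Choose a polynomial $\psi$ such that, up to a constant,

$$f(y)=y\psi(y)-2\int\psi[y,y']\,d\nu(y'),$$

where $\psi[\cdot,\cdot]$ is the divided difference. This is possible because the right side has degree $\deg\psi+1$. For bounded smooth $\Phi$ with polynomially bounded gradient, integration by parts gives

$$\mathbb E[\mathcal A\Phi]=\frac1r\,\mathbb E\sum_j\psi(y_j)\partial_j\Phi,$$

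where

$$\mathcal A=\frac{\sigma^2}r\sum_jy_j\psi(y_j)-\frac\beta{2r}\sum_{j,k}\psi[y_j,y_k]-\frac{1-\beta/2}r\sum_j\psi'(y_j).$$

Power sums have bounded variance by (7). Expanding them around their means and using $\mathbb E\mathcal A=0$ gives $\mathcal A=\frac\beta2X_f+o(1)$ in $L^1$.

Let $\tilde S$ be $S$ with $R$ replaced by $\sum_j\chi(r(y_j+\tau))$, where $\chi$ is a smooth step from $0$ to $1$ on $[-1,1]$. By fact 3, both $\tilde S-S$ and $\frac1r\sum_j\psi(y_j)\partial_j\tilde S$ are $O(1/\varsigma)$ in $L^1$. Taking $\Phi=e^{isX_f+is'\tilde S}$ yields

$$\partial_s\,\mathbb E\Phi=-s\Big(\frac2\beta\int\psi f'\,d\nu\Big)\mathbb E\Phi+o(1),$$

locally uniformly in $s$. Solving from $s=0$ and using fact 4 shows that $X_f$ and $S$ have independent Gaussian limits.

The coordinates $Q,L,T$ are convergent multiples of $X_f$ for $f=(y+\tau)_+^2$, $(y+\tau)_+$ and $y$. Approximate the limiting derivatives by polynomials in $L^2(\nu)$. The errors are controlled by (7), and the variances by $\sum_kk\hat f_k^2\le4\int f'^2d\nu$. This extends fact 2, for every $t$, and the independence, for $|t|<2$. It also gives the value of $q$. For $t>2$, fact 1 gives $R=r$ with probability tending to one.

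In all three families, $\rho$ and $\ell/\sqrt r$ are $1$-Lipschitz in $g$. Their centered moments are therefore bounded, and covariances pass to the limit. Gaussian integration by parts along $e/\sqrt r$ gives

$$\operatorname{Cov}(\rho,T)=\mathbb E\frac{\ell}{\rho\sqrt r}\to\frac1\alpha,\qquad\operatorname{Cov}(L,T)=\frac{\mathbb ER}{r}\to m_0 .\qquad∎$$

Next put

$$\bar\zeta=\theta/\bar a,\qquad \bar k=\bar\rho(\bar\rho-\bar\zeta),\qquad \kappa=2\bar\rho-\bar\zeta,\qquad\omega=\lim\bar\rho/\kappa\in(0,1).$$

Here $\kappa$ is of order $\sqrt n$. With $\rho_*(k,\zeta)=(\zeta+\sqrt{\zeta^2+4k})/2$, define

$$U=\frac{V-\bar k}\kappa,\quad Z=\zeta-\bar\zeta,\quad P=\rho_*(V,\zeta)-\bar\rho,\quad W=\rho-\rho_*(V,\zeta),\quad Y=a\operatorname{tr}g-W .$$

The event $z^+=0$ has vanishing probability and can be ignored. Taylor expansion gives, uniformly for bounded $(U,X)$ and up to $o(1)$,

$$Z=\frac t{\sqrt{m_2}}\Big(L-\frac Q\alpha\Big),\quad P=U+\omega Z,\quad Q=P+W,\quad\alpha T=Y+W. \tag{8}$$

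Likewise, $a\sqrt r\to\alpha$ and $A\to A^\infty:=\alpha^2m_0-1$.

**Lemma 13.** *The vector $(U,X)$ has a centered Gaussian limit, in which*

$$\operatorname{Var}P=q-\omega,\quad\operatorname{Var}Y=\alpha^2-\omega,\quad\operatorname{Cov}(P,Y)=1-\omega,\quad\operatorname{Cov}(Z,Y)=\frac{2\omega-1}\omega A^\infty .$$

*In the rank-deficient case, $S$ is independent of $(U,Z,Y)$ in the limit.*

*Proof.* By Lemmas 10 and 16(b), $W$ is tight. Hence so is $P$, and so is $U$ because $V=\rho_*(\rho_*-\zeta)$. Lemma 16(c) now shows that the conditional law of $W$ given $(V,u,z^-)$ converges to $N(0,\omega)$ in probability.

The variable $P$ is a function of $(V,u,z^-)$. By (6), so is

$$\Xi=\Big(\frac{\bar\rho/a-\bar\ell}{\sqrt r},\ a\operatorname{tr}g-\rho+\bar\rho,\ S\Big)=\big(L-Q/\alpha,\ \alpha T-Q,\ S\big)+o_{\mathbb P}(1).$$

Therefore

$$\mathbb Ee^{isQ+i\langle s',\Xi\rangle}=e^{-\omega s^2/2}\,\mathbb Ee^{isP+i\langle s',\Xi\rangle}+o(1).$$

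By Lemma 12, $(P,\Xi)$ has a centered Gaussian limit. It converges jointly with $W$, which is independent of it in the limit. By (8), $(U,X)$ converges, and $W$ is independent of $(P,Z,Y,S)$.

The covariances now follow from (8) and Lemma 12. For the last one, use $tm_1/m_2=\lim\bar\zeta/\bar\rho=(2\omega-1)/\omega$. ∎

We also need a local limit in $V$. For a simplex, let $\mathcal E$ be the whole probability space. Otherwise, let $\mathcal E=\{\operatorname{Var}(V\mid z)\ge\varepsilon n\}$ for a small fixed $\varepsilon>0$.

**Lemma 14.** *Let $t\le0$. Then $\mathbb P(\mathcal E)\to1$, and the limit $U$ has a density $p_U$. For bounded Lipschitz $f$ and integers $k$ with $(k-\bar k)/\kappa\to x$,*

$$\kappa\,\mathbb E[f(X);\ \mathcal E,\ V=k]\ \longrightarrow\ p_U(x)\,\mathbb E[f(X)\mid U=x].$$

*Proof.* Since $\omega\le1/2$, Lemma 13 gives $\operatorname{Cov}(U,Y)=1-\omega-(2\omega-1)A^\infty>0$. So $U$ is nondegenerate.

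For a ball or spectraplex with $-b<t\le0$, a positive fraction of the biases stays away from $0$ and $1$, with probability tending to one. Thus $\mathbb P(\mathcal E)\to1$.

A sum of independent Bernoulli variables with variance $\Sigma^2$ has characteristic function of modulus at most $e^{-2\Sigma^2\varphi^2/\pi^2}$ on $[-\pi,\pi]$. By Fourier inversion, its point probabilities are $O(1/\Sigma)$, and consecutive ones differ by $O(1/\Sigma^2)$.

For a ball or spectraplex, apply these bounds given $z$. For a simplex, apply them to the binomial law of $V$. In that case the laws of $X$ given $V=k$ and given $V=k+1$ can be coupled by resampling one coordinate, at expected distance $O(n^{-1/2})$.

In every case, the left side of the claim is bounded and changes by $O(1/\kappa)$ when $k$ increases by one. It is therefore equicontinuous in $(k-\bar k)/\kappa$. Lemma 13 identifies its weak limit, and equicontinuity makes the convergence locally uniform. ∎

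### C.3 Proof of Theorem 7

Exchanging the players if necessary, assume $\gamma\ge1$, so that $t_2\le0$. By (3), both players have $\bar k=\bar\rho_1\bar\rho_2$ and $\kappa=\bar\rho_1+\bar\rho_2$. Also

$$\bar\zeta_1=-\bar\zeta_2=\bar\rho_1-\bar\rho_2,\qquad\omega_1+\omega_2=1 .$$

Write $\xi=\bar\zeta_1+\eta$ in Proposition 11. Then $\delta_1=\eta-Z_1$ and $\delta_2=-\eta-Z_2$.

**(i) The limiting measure.** The ratio $I_k(\xi_i)/I_k(\zeta_i)$ is the conditional mean of $e^{\delta_i\rho_i}$. So Lemmas 16 and 13 give, uniformly for bounded $(\eta,U_i,X_i)$ with $V_1=V_2$,

$$\frac w\kappa= J\prod_ie^{\delta_iY_i-\delta_i^2\operatorname{Var}(Y_i)/2}+o(1),\qquad J=1+\frac{(\omega_1-\omega_2)^2A_1^\infty A_2^\infty}{\omega_1\omega_2}.$$

Represent the limiting statistics of player $i$ as linear forms in a standard Gaussian vector $N_i$. Write $Y_i=\langle y_i,N_i\rangle$, and let $\phi$ denote the standard Gaussian density.

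Apply Lemma 13 to player 1 and Lemma 14 to player 2. Under the probability measure $w\,d\eta\,d\mathbb P$, restricted to $\mathcal E_2$, the law of the statistics converges vaguely to their law under

$$J\ \operatorname{Dirac}(U_1-U_2)\ \prod_i\phi(N_i-\delta_iy_i)\ d\eta\,dN_1\,dN_2. \tag{9}$$

**(ii) Its mass is one.** Put $N_i'=N_i-\delta_iy_i$, $c_i=\operatorname{Cov}(U_i,Y_i)$ and $d_i=\operatorname{Cov}(Z_i,Y_i)$. Consider the linear map

$$(\eta,N_1,N_2)\mapsto(U_1-U_2,\ N_1',\ N_2').$$

The block $\partial N_i'/\partial N_i$ has determinant $1+d_i$ and multiplies $y_i$ by $1+d_i$. By a Schur complement, the full determinant is $c_1(1+d_2)+c_2(1+d_1)$. This polynomial identity also holds when some $1+d_i$ vanishes.

With $\epsilon=\omega_1-\omega_2$, Lemma 13 evaluates the determinant as

$$(\omega_2-\epsilon A_1^\infty)\Big(1-\frac{\epsilon A_2^\infty}{\omega_2}\Big)+(\omega_1+\epsilon A_2^\infty)\Big(1+\frac{\epsilon A_1^\infty}{\omega_1}\Big)=J .$$

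So (9) is a probability measure, under which $N_1',N_2'$ are independent standard Gaussians. Since the vague limit has mass one, the complement of $\mathcal E_2$ has vanishing weighted mass, and the convergence is weak.

**(iii) The value.** We have $v=\xi a_1a_2$, $\zeta_ia_i=\bar\zeta_i\bar a_i$ and $a_i/\bar a_i=1+O(n_i^{-1/2})$ on bounded sets of the statistics. Hence

$$\frac v{\bar a_1\bar a_2}-\bar\zeta_1=\eta-Z_1+Z_2+o(1).$$

Use a prime for a linear form evaluated at $N_i'$. Then $P_i'=U_i+\omega_iZ_i-(1-\omega_i)\delta_i$. Since $U_1=U_2$ and $\omega_1+\omega_2=1$,

$$P_2'-P_1'=\eta-Z_1+Z_2 .$$

The variance of this difference is $\sum_i(q_i-\omega_i)=q_1+q_2-1$. It is positive because $\operatorname{Cov}(P_i,Y_i)\ne0$. This proves (a).

**(iv) The ranks.** Under (9), $S_i=S_i'+\delta_i\operatorname{Cov}(S_i,Y_i)$. The $\delta_i$ solve

$$(1+d_1)\delta_1+(1+d_2)\delta_2=-Z_1'-Z_2',\qquad c_1\delta_1-c_2\delta_2=U_2'-U_1' . \tag{10}$$

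This system has determinant $-J\ne0$. So the joint limit is centered Gaussian, and the $\delta_i$ depend only on the $U_j'$ and $Z_j'$. For a rank-deficient player, $S_i=S_i'$ is independent of these variables and of the other player's vector $N_j'$. This proves (b). In the cases of (c), the integer $S_i$ converges to zero, which proves (c).

**(v) The spectrum.** Let $\mathcal B_n$ be events concerning a spectraplex player's $z_i$, with unweighted probability tending to zero. The bounds on point probabilities in the proof of Lemma 14 give

$$\kappa\,\mathbb P(\mathcal B_n,\ \mathcal E_2,\ V_1=V_2)=O(\mathbb P(\mathcal B_n)).$$

The ratio $w/\kappa$ is bounded on compact sets of the statistics, and these sets carry almost all the weighted mass. So the weighted probability of $\mathcal B_n$ also tends to zero. Now (d) follows from the semicircle law and $x_i=z_i^+/\ell_i$. ∎

### C.4 Proofs of Corollaries 8 and 9

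At $t=0$ we have $m_2=1/2$. The moment $m_1$ is $1/\sqrt{2\pi}$, $1/2$ or $4/(3\pi)$ in the three families, and $m_4=3/2$ for the simplex.

For $f(y)=y_+^2$, the nonzero coefficients with $k\ge1$ are $\hat f_2=1$ and $|\hat f_k|=16/(\pi k|k^2-4|)$ for odd $k$. The identity

$$\frac{32}{k(k^2-4)^2}=\frac2k-\frac1{k-2}-\frac1{k+2}+\frac1{(k-2)^2}-\frac1{(k+2)^2}$$

telescopes over odd $k\ge1$, with sum $4$. Thus $\sum_kk\hat f_k^2=2+32/\pi^2$, which completes Table 2.

With $\tau_i=0$ we have $\bar\rho_1=\bar\rho_2$ and $\bar a_i\sqrt{r_i}\to\alpha_i$. Also $Z_i=0$, $d_i=0$ and $c_i=\omega_i=1/2$. So (10) gives $U_1=U_2=(U_1'+U_2')/2$, with variance $(q_1+q_2-1)/4$. A simplex player has $R_i=n/2+\sqrt{2n}\,U_i$. Corollary 8 now follows from Theorem 7.

For Corollary 9, note that $K_1(b_1)=1$ and $H_1(b_1)=1+b_1^2$. So $t_1=b_1$ exactly when $\gamma=\gamma_*$. Apply Proposition 6 and parts (b) and (c) of Theorem 7. ∎

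## D Technical Lemmas

**Lemma 15.** *Let $F(y,\vartheta)=L_\vartheta y-c_\vartheta\in\mathbb R^p$, for $y\in\mathbb R^N$ and $\vartheta$ in an open subset of $\mathbb R^p$. Suppose $L$ and $c$ are locally Lipschitz and $L_\vartheta$ has orthonormal rows. Then for Borel $h\ge0$,*

$$\int\sum_{\vartheta:\,F(y,\vartheta)=0}h(y,\vartheta)\,dy=\int d\vartheta\int_{\{y:\,F(y,\vartheta)=0\}}h\,|\det\partial_\vartheta F|\ d\mathcal H^{N-p}.$$

*Proof.* Locally, complete $L_\vartheta$ by Lipschitz rows $L'_\vartheta$ to an orthogonal matrix. The map $\Psi(\vartheta,y')=L_\vartheta^\top c_\vartheta+L_\vartheta'^\top y'$ parametrizes the zeros. Differentiating $F(\Psi,\vartheta)=0$ gives $L\,\partial_\vartheta\Psi=-\partial_\vartheta F$. Also $L\,\partial_{y'}\Psi=0$ and $L'\partial_{y'}\Psi=\mathrm{Id}$. Hence $|\det D\Psi|=|\det\partial_\vartheta F|$. Apply the area formula for Lipschitz maps on a countable partition of the domain. ∎

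**Lemma 16.** *Let $k\ge1$, let $\rho$ have density $\rho^{k-1}e^{-\rho^2/2+\zeta\rho}/I_k(\zeta)$, and put $W=\rho-\rho_*(k,\zeta)$.*

*(a) $B_k(\xi)$ is the sum of the means of $\rho$ for $\zeta=\xi$ and $\zeta=-\xi$.*

*(b) $\mathbb EW^2\le4$.*

*(c) If $\rho_*\to\infty$ and $\rho_*/(2\rho_*-\zeta)\to\omega>0$, then $W\Rightarrow N(0,\omega)$, and the moment generating functions converge locally uniformly. In particular, $B_k(\xi)\sim\sqrt{\xi^2+4k}$ when $k\to\infty$ and $\xi=O(\sqrt k)$.*

*Proof.* (a) Integration by parts gives $I_k''(\zeta)=\zeta I_k'(\zeta)+kI_k(\zeta)$. So the function $\mathcal W(\xi)=I_k'(\xi)I_k(-\xi)+I_k'(-\xi)I_k(\xi)$ satisfies $\mathcal W'=\xi\mathcal W$. The duplication formula for the gamma function gives $\mathcal W(0)=\sqrt{2\pi}\,(k-1)!$. Divide by $I_k(\xi)I_k(-\xi)$.

(b) The log-density has second derivative at most $-1$, so the mean squared distance from the mode is at most $1$. The mode is $\rho_*(k-1,\zeta)$, which is within $1$ of $\rho_*(k,\zeta)$.

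(c) At $\rho_*$, the log-density has derivative $-1/\rho_*$. At bounded distance from $\rho_*$, its second derivative converges uniformly to $-1/\omega$. Normalized to equal $1$ at the origin, the density of $W$ is at most $e^{|w|/\rho_*-w^2/2}$. Dominated convergence gives the limits. The last claim follows from (a), since $\rho_*(k,\xi)+\rho_*(k,-\xi)=\sqrt{\xi^2+4k}$. ∎
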